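# On the Least Number of Unknowns and Inequalities in Theorems of the Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract** — Consider a linear system with $m$ equations and inequalities (not counting sign constraints), $n_2$ free variables, and $s$ inequalities in all (counting sign constraints). We ask how small an alternative system can be if its coefficients may be arbitrary polynomials in the data and its constraints may be concave polynomial matrix inequalities of any order. For generic data and $1\le m-n_2\le s$, the least number of unknowns is exactly $m-n_2-1$, and the least number of inequalities is exactly $s$. The latter bound also holds for nonconcave polynomial systems with contractible solution sets. For alternatives valid for all data and $s\ge1$, the least number of inequalities is again $s$, and the least number of unknowns is $\min\{m,s\}-1$ or $\min\{m,s\}$. When $m\le s$, the dual linear program has the fewest variables and inequalities among all programs of this class with the same optimal value.

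## 1. INTRODUCTION

The classical theorems of the alternative (see, e.g., [1]) assign to a linear system a second system that is solvable exactly when the first is not. Golikov and Evtushenko [2] turned this into a numerical method: the solution of least norm is recovered by minimizing the residual of the alternative system. The dimension of that minimization is the number of unknowns in the alternative. They noted that the alternative can be written in several ways, and Golikov [3] later gave a version with a matrix of different dimensions. This raises the question of how small an alternative system can be made.

We answer it for alternatives whose coefficients are polynomial, or generically rational, functions of the data. The degrees are unrestricted. The constraints may be linear inequalities, concave polynomial inequalities, or concave polynomial matrix inequalities, so all semidefinite systems are included. For generic data, none of this freedom helps: the classical alternative, with its equations solved, has both the fewest unknowns and the fewest inequalities (Section 2). For alternatives valid for all data, we find the least number of inequalities exactly and the least number of unknowns to within one (Section 3). The same arguments apply to dual programs (Section 4) and to semidefinite systems in which the number of equations does not exceed the order of the matrix (Section 5). Section 6 shows why the assumptions are needed.

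Earlier work on the size of exact alternatives and duals constructs them, and thus gives upper bounds [4]–[6]. Lower bounds for extended formulations [7, 8] concern linear projections onto a fixed convex set, whereas the set of inconsistent data is not convex. The closest lower bound known to us is Rabin's theorem [9], developed in [10]: an orthant in $\mathbb R^s$ is not a finite union of sets each defined by fewer than $s$ polynomial inequalities. For linear alternatives, Helly's theorem and Cramer's rule reduce the count of unknowns to a question of this type. A matrix inequality, however, is an infinite family of scalar inequalities, and for general infinite families our bound is false. Lemma 2, which overcomes this difficulty, is the main new step.

The proofs change the signs of successive infinitesimals. This is the method of fans, due to Bröcker [11, 12]. Averaging a semidefinite certificate over conjugates was used by Hillar [13] for totally real number fields. The bound on the number of inequalities rests on a theorem of Parusiński and Szafraniec [14], and the divisibility argument applied to it is the easy direction of Bonnard's fan criterion [15] (see also the example of the quadrant in [16]).

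## 2. BASIC THEOREMS

In the notation of [2], consider the system

$$A_{11}x_1+A_{12}x_2\ge b_1,\qquad A_{21}x_1+A_{22}x_2=b_2,\qquad x_1\ge0_{n_1},\tag{I}$$

where $A_{ij}$ is an $m_i\times n_j$ matrix, $m=m_1+m_2\ge1$, and $n=n_1+n_2$. The four dimensions are fixed, and the *data* $d=(A,b)$ range over $\mathbb R^D$, $D=m(n+1)$. The classical alternative is

$$A_{11}^\top u_1+A_{21}^\top u_2\le0_{n_1},\quad A_{12}^\top u_1+A_{22}^\top u_2=0_{n_2},\quad b^\top u=\rho,\quad u_1\ge0_{m_1},\tag{II}$$

with a fixed $\rho>0$. We denote by (II)$^\circ$ its homogeneous form, in which $b^\top u=\rho$ is replaced by $b^\top u>0$. Put

$$s=m_1+n_1,\qquad \mu=m-n_2.$$

For almost all data, (I) is solvable if $\mu\le0$ and unsolvable if $\mu>s$. Thus, the nontrivial generic case is $1\le\mu\le s$.

A *polynomial system* in the unknowns $u\in\mathbb R^k$ has the form

$$G_1(d,u)\succ0,\qquad G_2(d,u)\succeq0,\qquad h(d,u)=0.\tag{III}$$

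Here, $G_1$ and $G_2$ are symmetric matrices, $h$ is a vector, and all entries are real polynomials in $(d,u)$. Any of the three parts may be absent. The *number of inequalities* $N$ is the sum of the orders of $G_1$ and $G_2$; scalar inequalities correspond to diagonal matrices.

We call (III) *concave* if $h$ is affine in $u$ and the functions $v^\top G_i(d,u)v$ are concave in $u$ for all $d$ and $v$. We call it *homogeneous* if all entries are linear forms in $u$. A homogeneous system is concave.

System (III) is *alternative* to (I) if, for every $d$, exactly one of the two systems is solvable. It is *generically alternative* if this holds whenever $\Delta(d)\ne0$, for some nonzero polynomial $\Delta$. The latter notion covers coefficients rational in $d$, since each constraint can be multiplied by the square of a common denominator.

We will test these systems on infinitesimal data. Fix $r\ge1$ and order $\mathbb Q^r$ lexicographically, with the last coordinate the most significant. By a *lattice* we mean a subgroup $\Lambda\subset\mathbb Q^r$ containing $\mathbb Z^r$ with finite index. Let $F_\Lambda$ be the field of formal series

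$$c=\sum_{\gamma\in\Lambda}c_\gamma t^\gamma,\qquad t^\gamma=t_1^{\gamma_1}\cdots t_r^{\gamma_r},$$

with real coefficients and well-ordered support. For $c\ne0$, let $\nu(c)$ be the least exponent in the support. The sign of $c$ is that of $c_{\nu(c)}$. Put

$$F=F_{\mathbb Z^r},\qquad \mathcal R=\mathcal R_r=\bigcup_\Lambda F_\Lambda .$$

Every positive element of $\mathcal R$ exceeds $t_r^{2M}$ for all large integers $M$.

The field $\mathcal R$ is henselian, has residue field $\mathbb R$, and has a divisible value group. Hence, it is real closed [17, Section 4.3]. By the Tarski–Seidenberg principle [18, Chapter 5], a first-order statement with coefficients in a real closed field has the same truth value in every real closed extension. In particular, the concavity of (III) and its generic alternativity to (I) persist over $\mathcal R$. So do elementary facts about concave polynomials of a given degree. We refer to this as *transfer*.

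A lattice $\Lambda$ has $2^r$ *characters*, i.e., homomorphisms $\tau:\Lambda\to\{\pm1\}$. Each acts on $F_\Lambda$ as a field automorphism, and

$$\tau(c)=\sum_\gamma\tau(\gamma)c_\gamma t^\gamma,\qquad \operatorname{sgn}\tau(c)=\tau(\nu(c))\operatorname{sgn}c\quad(c\neq 0).\tag{1}$$

The characters of $\mathbb Z^r$ are the sign vectors $\sigma\in\{\pm1\}^r$, acting by $t_i\mapsto\sigma_it_i$. The trivial character is denoted by $\mathbf 1$. For a system or a polynomial $S$ over $F$, we write $S^\sigma$ for the result of applying $\sigma$ to its coefficients. Finally, $\langle Y,G\rangle=\operatorname{tr}YG$.

**Lemma 1.** *Let $G(u)$ be a concave symmetric polynomial matrix over $\mathcal R$. Suppose that it is block diagonal, with last block $1-\eta\|u\|^2$, where $\eta>0$. If $G(u)\succeq0$ has no solution, then there is a matrix $Y$ over $\mathcal R$ such that*

$$Y\succeq0,\qquad \langle Y,G(u)\rangle\le-1\quad\text{for all }u\in\mathcal R^k.\tag{2}$$

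**Proof.** By transfer, it suffices to argue over $\mathbb R$. On the ball $\eta\|u\|^2\le1$, the least eigenvalue of $G(u)$ has a negative maximum. Apply the minimax theorem to $\langle Y,G(u)\rangle$ on the product of this ball and the set $\{Y\succeq0,\ \operatorname{tr}Y=1\}$. We obtain $Y_0\succeq0$ and $\varepsilon>0$ such that $\langle Y_0,G(u)\rangle\le-\varepsilon$ on the ball. The ball satisfies the Slater condition, so there is $\lambda\ge0$ with

$$\langle Y_0,G(u)\rangle+\lambda(1-\eta\|u\|^2)\le-\varepsilon\quad\text{for all }u.$$

Take $Y=(Y_0+\lambda ee^\top)/\varepsilon$, where $e$ is the last coordinate vector. □

**Lemma 2** (on the number of unknowns). *Let $S$ be a system of the form* (III) *in $k$ unknowns with coefficients in $F$, and let every $S^\sigma$ be concave over $\mathcal R$. Denote by $\Sigma$ the set of $\sigma\in\{\pm1\}^r$ for which $S^\sigma$ has no solution in $\mathcal R^k$. If $\mathbf 1\in\Sigma$, then $\Sigma$ contains a subgroup of order at least $2^{r-k-1}$.*

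**Proof.** Replace each equation by two inequalities. For every $\sigma\notin\Sigma$, choose a solution $u_\sigma$ of $S^\sigma$. Put

$$G(u)=\operatorname{diag}\bigl(G_1(u)-\eta I,\ G_2(u),\ 1-\eta\|u\|^2\bigr),\qquad\eta=t_r^{2M}.$$

Every $\sigma$ fixes $\eta$. Therefore, for large $M$,

$$G^\sigma(u_\sigma)\succeq0\quad\text{for all }\sigma\notin\Sigma,\tag{3}$$

whereas $G(u)\succeq0$ has no solution.

Call a matrix satisfying (2) a *certificate*. By Lemma 1, there is a certificate over some field $F_{\Lambda_0}$. Choose $\Lambda_0$ so that the exponent of 2 in the index $[\Lambda_0:\mathbb Z^r]$ is as small as possible, and let $Y$ be a certificate over $F_{\Lambda_0}$. The matrix $2Y+ee^\top$ is also a certificate. Replacing $Y$ by it, we may assume that $\varphi(u)=\langle Y,G(u)\rangle$ is strongly concave. Then $\varphi$ has exactly one stationary point $u^*\in\mathcal R^k$.

Let $\Lambda$ be the lattice generated by $\Lambda_0$ and the exponents occurring in $u^*$. We claim that $[\Lambda:\Lambda_0]$ is odd. Otherwise, some character $\tau\ne\mathbf 1$ of $\Lambda$ is trivial on $\Lambda_0$. It fixes the coefficients of $\varphi$, so $\tau(u^*)$ is stationary and hence equals $u^*$. Then $\tau$ is trivial on all generators of $\Lambda$, a contradiction. By the choice of $\Lambda_0$, it follows that

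$$\text{no certificate is defined over }F_{\Lambda'}\text{ if }\ \mathbb Z^r\subset\Lambda'\subset\Lambda,\ \ [\Lambda:\Lambda']=2.\tag{4}$$

Diagonalizing $Y$ by congruence over $F_\Lambda$, write $Y=\sum_ic_iv_iv_i^\top$ with $c_i>0$. Put

$$g_i(u)=v_i^\top G(u)v_i,\qquad z_i=\bigl(g_i(u^*),\nabla g_i(u^*)\bigr)\in F_\Lambda^{k+1}.$$

Then $\sum_ic_iz_i=(\varphi(u^*),0_k)$, and $\varphi(u^*)<0$. Carathéodory's theorem for cones holds over any ordered field. It gives a set $J$ and elements $\lambda_i\in F_\Lambda$ such that

$$\sum_{i\in J}\lambda_iz_i=(-1,0_k),\qquad\lambda_i>0,\qquad|J|\le k+1.\tag{5}$$

Put $Z=\sum_{i\in J}\lambda_iv_iv_i^\top$. Let $H$ be the group of characters of $\Lambda$ that are trivial on $\nu(\lambda_i)$ for all $i\in J$. Its order is at least $2^{r-k-1}$.

Take $\tau\in H$, and let $\sigma$ be its restriction to $\mathbb Z^r$. By (1), all $\tau(\lambda_i)$ are positive, so

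$$\tau(Z)=\sum_{i\in J}\tau(\lambda_i)\,\tau(v_i)\tau(v_i)^\top\succeq0.$$

Hence, the polynomial $\langle\tau(Z),G^\sigma(u)\rangle$ is concave. Applying $\tau$ to (5), we see that it is stationary at $\tau(u^*)$ and equals $-1$ there. Consequently,

$$\langle\tau(Z),G^\sigma(u)\rangle\le-1\quad\text{for all }u\in\mathcal R^k.\tag{6}$$

Comparison with (3) shows that $\sigma\in\Sigma$. Thus, restriction to $\mathbb Z^r$ maps $H$ onto a subgroup contained in $\Sigma$.

It remains to show that this map is injective. Suppose that $\tau\in H$ is nontrivial and restricts to $\mathbf 1$. By (6), both $Z$ and $\tau(Z)$ are certificates, and so is $(Z+\tau(Z))/2$. This matrix is fixed by $\tau$, so its entries lie in $F_{\ker\tau}$. This contradicts (4). □

For the next lemma, we need the following result [14, Theorem 5.5 of the arXiv version]. *If $W\subset\mathbb R^q\times\mathbb R^k$ is a real algebraic set, then the Euler characteristic $\chi(W_d)$ of its fiber over $d\in\mathbb R^q$ is a finite sum of signs of polynomials in $d$.* Here, $\chi$ is the ordinary, homotopy-invariant Euler characteristic.

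**Lemma 3** (on the number of inequalities). *Let* (III) *be a polynomial system with $N$ inequalities and parameters $d\in\mathbb R^q$. Suppose that its solution set is empty or contractible whenever $\Delta(d)\ne0$. Let $d^0\in F^q$ and $\Delta(d^0)\ne0$. If the system with parameters $\sigma(d^0)$ is solvable over $\mathcal R$ for an odd number of $\sigma\in\{\pm1\}^r$, then $N\ge r$.*

**Proof.** We first show that the solution set $U(d)$ of any polynomial system with $N$ inequalities satisfies

$$2^N\chi(U(d))=\sum_j\operatorname{sgn}p_j(d)\tag{7}$$

for some finite family of real polynomials $p_j$.

A symmetric matrix of order $p$ is positive definite (semidefinite) if and only if the $p$ elementary symmetric functions of its eigenvalues are positive (nonnegative). These functions are polynomials in the entries, so we may assume that all inequalities are scalar. We may also assume that they are nonstrict. Indeed, replacing $g>0$ by $g\ge0$, $gy=1$, with a new unknown $y$, changes $U(d)$ by a homeomorphism.

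For $N=0$, formula (7) is the result just quoted. For $N>0$, let $g\ge0$ be the last inequality. Replacing it by $g=y^2$ and by $g=0$, we obtain systems with $N-1$ inequalities and solution sets $U'(d)$ and $U''(d)$. The set $U'(d)$ is the union of its closed semialgebraic parts $y\ge0$ and $y\le0$. Each part is homeomorphic to $U(d)$, and their intersection is $U''(d)\times\{0\}$. The Mayer–Vietoris sequence gives $2\chi(U)=\chi(U')+\chi(U'')$, and (7) follows by induction.

Under the assumptions of the lemma, if $\Delta(d)\ne0$, then the sum in (7) is $2^N$ when the system is solvable and $0$ otherwise. This statement transfers to $\mathcal R$. It applies to every $\sigma(d^0)$, since $\Delta(\sigma(d^0))=\sigma(\Delta(d^0))\ne0$. By (1),

$$\sum_\sigma\operatorname{sgn}p_j(\sigma(d^0))\in\{0,\,2^r,\,-2^r\}$$

for every $j$. Summing over $j$, we find that $2^r$ divides an odd multiple of $2^N$. □

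Now take $r=s$. For $1\le\mu\le s$, define

$$\Sigma_0=\{\sigma:\ \sigma_1=\dots=\sigma_{\mu-1}=1,\ \ \sigma_j=1\text{ for some }j\ge\mu\}.$$

This is a group of order $2^{s-\mu+1}$ with one nontrivial element removed. Therefore,

$$\mathbf 1\in\Sigma_0,\qquad|\Sigma_0|\text{ is odd},\qquad\text{every subgroup in }\Sigma_0\text{ has order at most }2^{s-\mu}.\tag{8}$$

**Lemma 4.** *Let $1\le\mu\le s$, and let $\Delta$ be a nonzero real polynomial on $\mathbb R^D$. There is $d^0\in F^D$ such that $\Delta(d^0)\ne0$ and system* (I) *with data $\sigma(d^0)$ is solvable over $\mathcal R$ if and only if $\sigma\in\Sigma_0$.*

**Proof.** Consider systems of $m$ equations

$$B\xi+Cx_2=c,\qquad\xi\ge0_s.\tag{9}$$

After slack variables are introduced, the systems (I) are exactly those systems (9) in which the first $m_1$ columns of $B$ form the matrix $[-I_{m_1},0]^\top$. We use two properties:

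(P) $\operatorname{rank}[B,C]=m$, and (9) has a solution with $\xi>0_s$;

(Q) $\operatorname{rank}C=n_2$, and there is $u$ with $B^\top u<0_s$, $C^\top u=0_{n_2}$, and $c^\top u>0$.

The first implies solvability, and the second implies unsolvability. Both are preserved by invertible row operations and by sufficiently small changes of $(B,C,c)$.

Put $\bar\xi=\xi_1+\dots+\xi_s$ and consider

$$\begin{aligned}
\xi_i+\theta\bar\xi&=t_i,&&1\le i<\mu,\\
t_\mu\xi_\mu+\dots+t_s\xi_s-\theta\bar\xi&=1,\\
\xi_{\mu+l}-x_2^l&=0,&&1\le l\le n_2,
\end{aligned}\tag{10}$$

where $\xi_j$ is understood to be zero for $j>s$.

Let $\theta=0$ and $\sigma\in\Sigma_0$. Then the system conjugate to (10) by $\sigma$ has property (P). Indeed, its rows are independent. Choose $j_0\ge\mu$ with $\sigma_{j_0}=1$, set $\xi_i=t_i$ for $i<\mu$ and $\xi_j=1$ for $j\ge\mu$, $j\ne j_0$, and find $\xi_{j_0}>0$ from the $\mu$th equation. Moreover, for $\theta=0$, the leading $m_1\times m_1$ block of $B$ is triangular and nonsingular. Property (P) and the nonsingularity of this block persist for $\theta=t_s^{2M}$ with large $M$. Fix such a $\theta$.

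If $\sigma\notin\Sigma_0$, the conjugate system has property (Q). When $\sigma_i=-1$ for some $i<\mu$, take $u=-e_i$. Otherwise, $\sigma_j=-1$ for all $j\ge\mu$, and we take $u=e_\mu$. Here, $e_i$ is the $i$th coordinate vector.

Row operations over $F$ bring the first $m_1$ columns of $B$ to the required form. This gives $d'\in F^D$ such that $\sigma(d')$ has property (P) for $\sigma\in\Sigma_0$ and property (Q) otherwise.

Choose $a\in\mathbb R^D$ at which the homogeneous part of $\Delta$ of highest degree is nonzero. The polynomial $\varepsilon\mapsto\Delta(d'+\varepsilon a)$ has finitely many roots. Hence, $d^0=d'+t_s^{2L}a$ has all the required properties for large $L$. □

**Theorem 1.** *Let $1\le\mu\le s$, and let the polynomial system* (III) *be generically alternative to* (I). *Then:*

(i) *if* (III) *is concave, then $k\ge\mu-1$ and $N\ge s$;*

(ii) *if* (III) *is homogeneous, then $k\ge\mu$ and $N\ge s+1$;*

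(iii) *the bound $N\ge s$ holds without concavity if every nonempty solution set of* (III) *is contractible.*

*In each of* (i) *and* (ii), *both bounds are attained by a single system of linear inequalities.*

**Proof.** Take $d^0$ from Lemma 4, and let $S$ be system (III) with data $d^0$. Then $S^\sigma$ is system (III) with data $\sigma(d^0)$. By transfer, it is unsolvable exactly when $\sigma\in\Sigma_0$.

The number $2^s-|\Sigma_0|$ is odd, so Lemma 3 proves (iii). Nonempty convex sets are contractible, which gives the second bound in (i). If (III) is concave, Lemma 2 and (8) give $s-k-1\le s-\mu$. This is the first bound in (i).

Suppose that (III) is homogeneous. The part $G_1$ must be present, since otherwise $u=0$ would always be a solution. Put $\ell(u)=\operatorname{tr}G_1(d^0,u)$. The linear form $\ell^\sigma$ is positive at every solution of $S^\sigma$. Some $S^\sigma$ is solvable, so $\ell\ne0$. By homogeneity, adding the equation $\ell(u)=1$ to $S$ does not change the solvability of any conjugate. Use this equation to eliminate one unknown over $F$. Lemma 2 now gives $k-1\ge\mu-1$.

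For the second bound in (ii), add to (III) the equation $\operatorname{tr}G_1(d,u)=\lambda$ with a new parameter $\lambda$. Take $r=s+1$ and $(d,\lambda)=(d^0,t_{s+1})$. The conjugate by $(\sigma,\sigma_{s+1})$ is solvable exactly when $\sigma\notin\Sigma_0$ and $\sigma_{s+1}=1$. The number of such sign vectors is odd, so $N\ge s+1$ by Lemma 3.

Finally, (II) contains $n_2+1\le m$ equations. Solve them for $n_2+1$ unknowns by Cramer's rule, substitute into the inequalities, and multiply by the square of the determinant. The result is a generically alternative linear system with $\mu-1$ unknowns and $s$ inequalities. The same procedure applied to (II)$^\circ$ gives a homogeneous system with $\mu$ unknowns and $s+1$ inequalities. □

Thus, unknowns and inequalities cannot be traded for one another. The bound on $k$ holds however large $N$ is, and the bound on $N$ holds however many unknowns and equations are added.

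## 3. SYSTEMS THAT ARE ALTERNATIVE FOR ALL DATA

If degenerate data must also be handled, more unknowns may be needed. Put $\kappa=\min\{m,s\}$.

**Theorem 2.** *Let $s\ge1$. The polynomial systems that are alternative to* (I) *for all data have the following properties:*

(i) *a concave system has $k\ge\kappa-1$, and a system whose nonempty solution sets are contractible has $N\ge s$;*

(ii) *a homogeneous system has $k\ge\kappa$ and $N\ge s+1$;*

(iii) *there is a linear system with $\kappa$ unknowns, and, if $m_2=0$, there is one with $\kappa-1$ unknowns.*

*The bounds on $N$ are attained by* (II) *and* (II)$^\circ$. *If $m\le s$, then* (II)$^\circ$ *attains both bounds in* (ii).

**Proof.** Restrict the data by setting $A_{12}=0$ and $A_{22}=0$ and by making the last $m-\kappa$ equations read $0=0$. This is possible because $\kappa\ge m_1$. What remains is a general system (I) with dimensions $(m_1,\kappa-m_1,n_1,0)$. It has the same $s$ and has $\mu=\kappa$. Assertions (i) and (ii) now follow from Theorem 1.

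If $m\le s$, then (II) has $\kappa$ unknowns. If $m_2=0$, then $\kappa=m$, and the solutions of (II)$^\circ$ are nonnegative and nonzero. They can be normalized to have sum 1, which eliminates one unknown.

It remains to construct a system with $s$ unknowns when $m>s$. Call a set of the form $\{d:p(d)=0,\ q(d)\ne0\}$, with polynomials $p$ and $q$, a *piece*. Splitting a piece according to whether a polynomial vanishes gives two pieces. Write (I) in the form (9). Gaussian elimination partitions $\mathbb R^D$ into finitely many pieces of two kinds. On a piece of the first kind, the equations in (9) are inconsistent. On a piece of the second kind, the $\xi$-parts of their solutions form an affine space $\xi^0(d)+\operatorname{im}K(d)$, where $\xi^0$ and $K$ are rational, with denominators nonzero on the piece.

On a piece of the second kind, we use the form of the alternative given in [3]. By Gale's theorem, (I) is unsolvable exactly when $-v^\top\xi^0$ takes a positive value on the polytope

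$$v\ge0_s,\qquad v_1+\dots+v_s=1,\qquad K^\top v=0.\tag{11}$$

If the polytope is nonempty, the maximum is attained at a vertex. By Cramer's rule, it is a quotient of two polynomials in $d$ taken from a fixed finite list. Split the piece until each listed polynomial vanishes either everywhere or nowhere on it. Let $f_j$ run over the quotients of those that vanish nowhere, and put

$$\delta=\Bigl(1+\sum_jf_j^{-2}\Bigr)^{-1}.$$

Since $0<\delta\le|f_j|$, the maximum is positive if and only if it is at least $\delta$.

Append $-v^\top\xi^0\ge\delta$ to (11), eliminate $v_s$, write the remaining equations as pairs of inequalities, and clear denominators by even powers. We obtain a linear system $L_\alpha(d,v)\ge0$ in $s-1$ unknowns that is alternative to (I) on the piece $\{p_\alpha=0,\ q_\alpha\ne0\}$. On pieces of the first kind, take $L_\alpha=0$.

Introduce one more unknown $w$ and impose, for every piece $\alpha$ and every component $i$,

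$$q_\alpha(d)^2\bigl(L^i_\alpha(d,v)+p_\alpha(d)^2w\bigr)\ge0.\tag{12}$$

If $d$ lies in the piece $\beta$, the inequalities with $\alpha=\beta$ are equivalent to $L_\beta\ge0$. For $\alpha\ne\beta$, either $q_\alpha(d)=0$ or $p_\alpha(d)\ne0$. Hence, for any fixed $v$, the other inequalities hold for all large $w$. Thus, (12) is alternative to (I) for every $d$. □

For example, let $A$ be an $m\times n$ matrix. For the system $Ax=b$, $x\ge0_n$ with $m\le n$, the Farkas system $A^\top u\le0_n$, $b^\top u>0$ is the smallest homogeneous alternative in both counts. For the system $Ax\ge b$ with $m>n$, the least number of unknowns in a concave alternative is exactly $m-n-1$ for generic data and exactly $m-1$ for all data.

For $m_2>0$, we have not determined in general whether the least number of unknowns in a concave alternative for all data is $\kappa-1$ or $\kappa$.

## 4. DUAL PROBLEMS OF LINEAR AND QUADRATIC PROGRAMMING

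For optimization problems with $m\le s$, this gap of one disappears. By a *concave program* we mean the problem of finding

$$V(d)=\sup\{f(d,u):\ u\text{ satisfies (III)}\}\in[-\infty,+\infty],$$

where (III) is concave and $f$ is a polynomial in $(d,u)$ that is concave in $u$.

**Theorem 3.** *Consider a concave program with $k$ variables and $N$ inequalities, and the condition*

$$V(d)=0\ \text{ if (I) is solvable},\qquad V(d)>0\ \text{ otherwise}.\tag{13}$$

(i) *If $1\le\mu\le s$ and* (13) *holds for generic data, then $k\ge\mu$ and $N\ge s$.*

(ii) *If $s\ge1$ and* (13) *holds for all data, then $k\ge\kappa$ and $N\ge s$.*

**Proof.** The restriction of the data used in Theorem 2 reduces (ii) to (i). To prove (i), append to (III) the inequality $f(d,u)>\lambda$. If $V(d)=0$, the new system is solvable exactly when $\lambda<0$. If $V(d)>0$, it is solvable for some $\lambda>0$ and for all smaller values. Both statements transfer to $\mathcal R_s$ and $\mathcal R_{s+1}$.

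Take $d^0$ from Lemma 4, $r=s+1$, and $\lambda=t_{s+1}$. This value of $\lambda$ is smaller than every positive element of $\mathcal R_s$. Hence, the unsolvable conjugates correspond exactly to $\Sigma_0\times\{1\}$. Lemma 2 and (8) give $(s+1)-k-1\le s-\mu$. Lemma 3 gives $N+1\ge s+1$. □

The usual dual of the problem of minimizing $c^\top x$ subject to (I) has $m$ variables and $s$ inequalities. Suppose that a concave program with coefficients polynomial in $(A,b,c)$ has the same optimal value as this dual for all data, infinite values included. For $c=0_n$, it satisfies (13). Therefore, if $m\le s$, it can have neither fewer variables nor fewer inequalities than the usual dual.

The same conclusion applies to the quadratic program on which the method of [2] is based:

$$\max\bigl\{b^\top z-\|z\|^2/2:\ A_{11}^\top z_1+A_{21}^\top z_2\le0_{n_1},\ \ A_{12}^\top z_1+A_{22}^\top z_2=0_{n_2},\ \ z_1\ge0_{m_1}\bigr\}.$$

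Its value is half the squared norm of the minimum residual of (I) [2, formula (31)], so it satisfies (13). For $m\le s$, no concave program representing this quantity for all data is smaller in either count.

## 5. SYSTEMS OF LINEAR EQUATIONS IN A SEMIDEFINITE MATRIX

Let $A_1,\dots,A_m$ and the unknown $X$ be symmetric matrices of order $n$. Consider the systems

$$\langle A_i,X\rangle=b_i,\quad1\le i\le m,\qquad X\succeq0,\tag{I$_5$}$$

$$u_1A_1+\dots+u_mA_m\preceq0,\qquad b^\top u=\rho.\tag{II$_5$}$$

**Theorem 4.** *Let $1\le m\le n$. Every concave polynomial system that is generically alternative to* (I)$_5$ *has $k\ge m-1$ and $N\ge n$. Both bounds are attained by* (II)$_5$ *after one unknown is eliminated.*

**Proof.** Take system (10) with $s=n$, $\mu=m$, and $n_2=0$, and write its rows as diagonal matrices $A_i$. Under (P), these matrices are linearly independent and (I)$_5$ has a positive definite solution. Under (Q), there is $u$ with $\sum u_iA_i\prec0$ and $b^\top u>0$. Both properties are open in the space of all symmetric data. Hence, the final perturbation in the proof of Lemma 4 can be made in this space, and that lemma holds for (I)$_5$. The bounds follow from Lemmas 2 and 3 as in Theorem 1.

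By the separation theorem, exactly one of (I)$_5$ and (II)$_5$ is solvable unless $b$ lies on the boundary of the convex cone $\{(\langle A_i,X\rangle)_{i=1}^m:X\succeq0\}$. The exceptional data form a semialgebraic set of measure zero, which lies in the zero set of a nonzero polynomial. It remains to eliminate $u_1$ by means of $b^\top u=\rho$ and to multiply the matrix inequality by $b_1^2$. □

## 6. THE ROLE OF THE ASSUMPTIONS

Take $n=0$ and $m=m_1$, so that (I) is the condition $b\le0_m$. By Theorem 1, a concave polynomial alternative needs $m-1$ unknowns and $m$ inequalities. The following examples show what happens when the assumptions are relaxed.

**Example 1.** The system

$$\prod_{i=1}^m(u-b_i)=0,\qquad u\ge b_i\quad(1\le i\le m),\qquad u>0$$

is alternative to (I). It has one unknown and at most one solution. Thus, in the bound on $k$, concavity of the constraints cannot be weakened to convexity of the solution set.

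**Example 2.** The equation $b_1u_1^2+\dots+b_mu_m^2=1$ is alternative to (I) and contains no inequalities. Thus, the bound on $N$ needs a condition on the solution sets.

**Example 3.** The infinite system $\|b-a\|^2>0$, indexed by all $a\le0_m$, is alternative to (I) and has no unknowns. Therefore, Lemma 2 fails for general infinite families of scalar inequalities. The property of matrix inequalities used in its proof is that a semidefinite certificate splits into terms of rank one over the field containing its entries.

**Example 4.** Let $\psi(y)=e^{-1/y}$ for $y>0$ and $\psi(y)=0$ for $y\le0$. The single inequality $\psi(b_1)+\dots+\psi(b_m)>0$ is alternative to (I). Thus, polynomial dependence on the data cannot be replaced by smooth dependence.
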